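# A Logarithmic Lag Lower Bound for Exact-Jacobian Fixed-Lag Smoothers with Application to Small-Noise Visual Inertial SLAM

Claude

*Autonomous unpublished manuscript*

## Abstract

The right invariant fixed-lag smoother (FLS) preserves the unobservable directions of visual inertial SLAM by holding the Jacobian of its marginalization factor constant, which is an approximation. This paper asks whether a better error formulation could make that approximation unnecessary.

We study periodic, observable, keyframe-based problems with Gaussian noise of size $\sigma\to0$, and follow the local solution of the smoother. We allow any smooth error that is defined one variable at a time and does not depend on the noise covariances.

With exact Jacobians and a fixed lag, every such error loses consistency after order $\sigma^{-2/3}$ steps, for almost all noise covariances of a suitable period. Consistency at step $\sigma^{-\gamma}$, with $2/3<\gamma<1$, requires a lag of order $\log(1/\sigma)$ in the worst case over small periodic changes of the covariances. This order also suffices. In contrast, the right invariant smoother with the constant Jacobian is consistent at that step with a fixed lag.

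## Introduction

Visual inertial navigation needs state estimates whose covariances match their actual errors. An FLS provides both at bounded cost by replacing old measurements with a marginalization factor. Since global position and heading are unobservable, that factor should not constrain them.

Huai, Lin, Zhuang, and Shi (2021) proposed the right invariant error to achieve this without correcting Jacobians. Their proof makes two approximations. It replaces two Jacobians of the inertial residual by plus and minus the identity. It also keeps the Jacobians of marginalized factors constant as the estimates move. Lisus, Cohen, and Forbes (2023) removed the first approximation by preintegration and retained the second.

The marginalization factor is quadratic in errors $\eta(x,\bar x)$, so its exact Jacobian contains the derivative of $\eta$. One might hope that a well-chosen $\eta$ would let the smoother simply minimize its objective and remain consistent. We show that this hope fails and determine the cost.

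Our contributions hold at small noise, under assumptions A1–A3 below.

- We derive a formula for the mean force that marginalization exerts along the unobservable directions. This force makes the estimate drift quadratically in time while the reported covariance still agrees with that of the batch smoother.
- We prove that, with exact Jacobians, no per-variable error removes the force for all noise covariances. Its worst-case size lies between two decaying exponentials in the lag.
- We deduce the sharp generic horizon $\sigma^{-2/3}$ at fixed lag. We also obtain matching logarithmic bounds on the worst-case lag needed at step $\sigma^{-\gamma}$, for $2/3<\gamma<1$.

After reviewing related work, we formulate the problem, state the results, and solve an example. Proofs are in the supplementary material.

## Related Work

Spurious heading updates in SLAM filters were identified by Julier and Uhlmann (2001). Huang, Mourikis, and Roumeliotis (2010) traced inconsistency to a shrinking nullspace, and Dong-Si and Mourikis (2011) extended that analysis to FLSs.

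The closest works are Huai et al. (2021) and Lisus et al. (2023). We use their representation of marginalization, in which linearized factors stay in the full system. Further nullspace conditions appear in Song, Zhao, and Huang (2024), Tian, He, and Hao (2025), and Cohen, Korotkine, and Forbes (2026). These conditions decide whether a nullspace is preserved. Our results concern the distribution of the actual error and its dependence on time and lag.

Exact Jacobians of priors are used in invariant smoothing (Chauchat, Bonnabel, and Barrau 2022). Their counterpart in filtering is the covariance reset, which makes the left and right invariant filters equivalent (Ge et al. 2025; Maurer et al. 2025). Ge et al. recommend the reset on the basis of experiments with absolute position measurements, which our problems lack.

Priors on relative poses (Carlevaris-Bianco, Kaess, and Eustice 2014) use errors that couple two states, and our lower bound does not cover them. Our expansion is in the spirit of the bias analysis of Box (1971). We also use the polynomial approximation argument of Demko, Moss, and Smith (1984) for inverses of banded matrices.

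## Methodology

### Visual Inertial SLAM Formulation

**State variables.** Step $t$ adds a navigation state $x_t\in SE_2(3)\times\mathbb R^6$, consisting of orientation, velocity, position, and biases. It may also add landmarks, each expressed in an anchor camera frame. The *stamp* $j(i)$ of a variable $i$ is its time index, or that of its anchor.

Write $x_i=\mathrm{Exp}(\xi_i)x_i^*$, where $x^*$ is the truth and vector spaces are additive groups. The symbol $\partial$ denotes differentiation along perturbations $\mathrm{Exp}(z)x$.

We call yaw and the three translations the *gauge* directions. They form the orthonormal columns of $N\in\mathbb R^{15\times4}$. The matrix $\mathcal N$ stacks $N$ for each navigation state and zero for each landmark.

**Measurements.** Factor $\alpha$ has a smooth residual $r_\alpha(x;\sigma w_\alpha)$ with $r_\alpha(x^*;\nu)=-\nu$. The $w_\alpha$ are independent centered Gaussians with covariances $W_\alpha^{-1}$, and the smoother knows the weights $W_\alpha$. The stamp $j(\alpha)$ is the least stamp among the factor's variables.

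There are three kinds of factors: a full-rank prior on $x_0$, reprojection factors, and preintegrated inertial factors (Forster et al. 2017). Bias increments are treated as ordinary measurements. Every residual except the prior is invariant under global yaw and translation.

Let $J$ be the Jacobian at the truth with zero noise. After a constant change of residual coordinates, inertial factor $m$ satisfies
$$J_m\xi=\xi_m-\Phi_m\xi_{m-1}.$$
Here $\Phi_m$ is invertible and $\Phi_mN=N$. It maps a pure velocity error $\delta v$ to velocity error $\delta v$ and position error $\Delta t\,\delta v$. Reprojection factors do not depend on velocity.

**Assumptions.**

- **A1 (periodicity).** The truth, residual functions, arrival schedule, and nominal weights $W^0\succ0$ have period $p$, apart from the prior and the absence of negative stamps. Each period has finitely many variables and factors. For a fixed $n$, factor $\alpha$ arrives by step $j(\alpha)+n$.
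- **A2 (observability).** The observations with which a landmark is added have full column rank with respect to it. There is $m_0$ such that, for $t\ge m_0$, the equations $J_\alpha\xi=0$ from steps $t-m_0+1,\dots,t$ imply $\xi_t\in\operatorname{range}N$.
- **A3 (keyframes).** Landmarks are anchored at keyframes, which are at least four frames apart. Each landmark is added at the step after its keyframe, with its first two observations. Later observations arrive with their frames. After start-up, every frame observes, at finite depth, a landmark added at an earlier step.

Section A.3 gives a monocular example. The actual weights may differ from $W^0$. They have a period $P$ divisible by $p$, and their eigenvalues lie between fixed positive bounds.

### Batch Smoother and FLS

**Batch smoother.** Using the factors present at step $t$, put
$$\Sigma_t=(J^\top WJ)^{-1},\qquad \zeta^t=\Sigma_tJ^\top Ww.$$
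The linearized batch smoother has error $\sigma\zeta^t$. Its covariance for $x_t$ is $\sigma^2V_t$, where $V_t=\Sigma_t[t,t]$. On the older variables, the correction $z^t=\zeta^t-\zeta^{t-1}$ has covariance $\Sigma_{t-1}-\Sigma_t$.

**Error formulations.** An *error formulation* assigns to each kind of variable a smooth function $\eta(x,\bar x)$, defined near the diagonal, with $\eta(\bar x,\bar x)=0$ and $\partial\eta(\bar x,\bar x)$ invertible. It does not depend on $\sigma$ or $W$.

An invertible linear change of $\eta$ does not alter the marginalization factor, so we normalize $\partial\eta(\bar x,\bar x)=I$. The traditional, left invariant, and right invariant errors are all included.

**Factor marginalization.** Let the lag be $L\ge n$. After solving step $t$, the FLS marginalizes the variables of stamp $t-L$ and linearizes the factors of that stamp. We call linearized factors *frozen*. Variables not yet marginalized and factors not yet frozen are *live*.

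Live factors use $\rho_\alpha=r_\alpha$ and $\hat J_\alpha=\partial r_\alpha$. With bars denoting values at the end of the previous step, frozen factors use
$$\rho_\alpha=\bar\rho_\alpha+\sum_{i\ \mathrm{live}}\bar J_{\alpha i}\,\eta(x_i,\bar x_i)+\sum_{i\ \mathrm{marginalized}}\bar J_{\alpha i}(\xi_i-\bar\xi_i).\tag{1}$$
Their Jacobian blocks are $\hat J_{\alpha i}=\bar J_{\alpha i}T(x_i,\bar x_i)$ for live $i$, and $\hat J_{\alpha i}=\bar J_{\alpha i}$ otherwise. Eliminating the marginalized variables, which enter linearly, gives the usual Schur complement factor. We compare two smoothers:

- The **exact FLS** uses any error, with $T=\partial\eta$.
- The **RI-FLS** uses $\eta=\mathrm{Log}(x\bar x^{-1})$, with $T=I$.

Both solve $\hat J^\top W\rho=0$. We follow the *local solution*, meaning the unique solution in the neighborhood of the previous estimate specified in Section B.1. For the exact FLS it is a strict local minimizer of $\rho^\top W\rho$.

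The reported covariance $\hat V_k$ is the $x_k$ block of $\sigma^2(\hat J^\top W\hat J)^{-1}$. With $\xi_k$ the error of $x_k$ at step $k$, the normalized estimation error squared is $\mathrm{NEES}_k=\xi_k^\top\hat V_k^{-1}\xi_k$. We call the smoother *consistent* if this converges in law to $\chi^2_{15}$.

### The Mean Force

For $a\in\mathbb R^4$ and a navigation state $i$, define $B_i(a)$ by
$$T(\mathrm{Exp}(z)x_i^*,x_i^*)\,Na=Na+B_i(a)z+O(|z|^2).$$
Summing over the navigation states $i$ of factor $\alpha$, put
$$
\begin{aligned}
m_\alpha(a)&=\sum_i\sum_{\tau=j(\alpha)+L+1}^{i+L}\mathbb E\big[(J_\alpha z^\tau)^\top W_\alpha J_{\alpha i}B_i(a)z_i^\tau\big]\\
&=\sum_i\operatorname{tr}\Big(W_\alpha J_{\alpha i}B_i(a)\big[(\Sigma_{j(\alpha)+L}-\Sigma_{i+L})J_\alpha^\top\big]_i\Big).
\end{aligned}\tag{2}
$$
This is linear in $a$, so we regard $m_\alpha$ as a vector. The *mean force* and the growth rate of the gauge covariance are
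$$\mu=\lim_{k\to\infty}\frac1k\sum_{j(\alpha)\le k}m_\alpha,\qquad Q=\lim_{k\to\infty}\frac1kN^\top V_kN.$$

**Theorem 1 (drift).** *Assume A1 and A2. Both limits exist and $Q\succ0$. There is $\beta\in(0,1)$, independent of the error formulation, such that $|\mu|=O(\beta^L)$ and the following holds.*

*Fix $\gamma<1$ and $\kappa>0$. Let $\sigma\to0$ with $1\le k\le\sigma^{-\gamma}$ and $L,P=O(\log(1/\sigma))$. The weights may vary with $\sigma$ within their bounds. With probability tending to one, the local solution exists through step $k$, and $\hat V_k=(1+o(1))\sigma^2V_k$ as quadratic forms. Moreover,*
$$\frac{V_k^{-1/2}\xi_k}{\sigma}=Z-\frac{\sigma k^2}{2}V_k^{-1/2}NQ\mu+o_{\mathbb P}(1)+O_{\mathbb P}\big(\sigma^{2-\kappa}k^{5/2}\beta^L\big),\tag{3}$$
*where $Z$ is standard Gaussian. For the RI-FLS, $\mu=0$ and the last term is absent.*

The force at step $j$ acts through a gauge covariance of about $\sigma^2jQ$. Summing over steps gives the drift $-\tfrac12\sigma^2k^2Q\mu$, which competes with a standard deviation of order $\sigma\sqrt k$.

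### The Lower Bound

The main result is that changing the error formulation cannot remove this force.

**Theorem 2 (every error has a force).** *Assume A1–A3 and fix a small $\vartheta>0$. There are a constant $C_1$ and periods $P_L=O(L)$, independent of the error formulation, with the following property. For the exact FLS with any error $\eta$, there is $c_\eta>0$ such that, for every $L\ge n$:*

1. *some $P_L$-periodic weights with $\sup_\alpha\|W_\alpha-W_\alpha^0\|\le\vartheta$ have $|\mu|\ge c_\eta e^{-C_1L}$;*
2. *$\mu\ne0$ for Lebesgue almost all positive definite $P_L$-periodic weights.*

The proof has three ingredients. Because yaw and horizontal translation do not commute, every error has a nonzero $B_i$. Moving covariance between two adjacent inertial factors turns this fact into an exactly linear change of $\mu$. Finally, the inertial chain can carry the required signal across $L$ steps with at most exponential loss.

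**Corollary 3 (horizon and lag).** *Assume A1–A3. Fix $2/3<\gamma<1$, a small $\vartheta>0$, and any error formulation.*

**(a)** *Fix $L\ge n$. For almost all $P_L$-periodic weights, the exact FLS has $\mu^\top Q\mu>0$ and behaves as follows. If $\sigma^{2/3}k\to\tau<\infty$, then $\mathrm{NEES}_k$ converges in law to a noncentral $\chi^2_{15}$ with noncentrality $\tau^3\mu^\top Q\mu/4$. If $\sigma^{2/3}k\to\infty$ and $k\le\sigma^{-\gamma}$, it diverges in probability.*

**(b)** *Let $k=\lfloor\sigma^{-\gamma}\rfloor$. There are $c_2,C_2>0$, independent of the error formulation, such that:*

- *If $n\le L\le c_2\log(1/\sigma)$, the NEES of the exact FLS diverges in probability for some $P_L$-periodic weights within $\vartheta$ of $W^0$. These weights depend on $L$ and $\eta$.*
- *If $L\ge C_2\log(1/\sigma)$ and $L,P=O(\log(1/\sigma))$, the exact FLS is consistent for all $P$-periodic weights within $\vartheta$ of $W^0$.*

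**(c)** *For every fixed $L\ge n$, all weights allowed in Theorem 1, and $k\le\sigma^{-\gamma}$, the RI-FLS is consistent.*

## A Worked Example

The proof of Theorem 1 uses only the Lie group structure, invariance, A1, and inequality (5) below. It therefore also covers a planar robot standing still at the identity of $SE(2)$, where $N=I_3$.

Measure $\mathrm{Log}(x_j^{-1}x_{j+1})$ and $\mathrm{Log}(x_j^{-1}x_{j+2})$. Give both heading components weight one, independent of position, and use the position weights
$$W_1=\begin{pmatrix}8&0\\0&32\end{pmatrix},\qquad W_2=\begin{pmatrix}27&42\\42&108\end{pmatrix}.$$
Take the right invariant error with exact Jacobians, so that $B(a)=\tfrac12\mathrm{ad}_a$ by Section C.1.

The matrix $M=W_1^{-1}W_2$ has eigenvalues $\varrho=6$ and $3/4$. In each scalar mode, the steady information $f$ on the newest increment solves $f=1+f\varrho/(f+\varrho)$. This gives $f=3$ and $3/2$.

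The marginalization factor holds information $f-1$ on the oldest live increment. A new step corrects the previous increment with variance $(f-1)/f^3$, and each further step back multiplies the correction by $-(f-1)/f$. The product of information and correction variance is thus
$$\Gamma(\varrho)=(f-1)^{2L-2}/f^{2L-1}.$$
Grouping (2) by steps gives zero translational force and
$$\mu_{\rm yaw}=\frac12\operatorname{tr}\left[\begin{pmatrix}0&-1\\1&0\end{pmatrix}\Gamma(M)\right]=\frac{4^{L-1}-2}{8\cdot9^{L-1}}.$$
This is positive for every $L\ge2$. Since $Q_{\rm yaw}=1/5$, the heading drift for $L=2$ is $-\sigma^2k^2/360$. The estimate of a parked robot turns with constant angular acceleration.

## Conclusion

In the setting studied, no per-variable error can replace the constant marginalization Jacobian of the RI-FLS. Exact Jacobians generically limit a smoother with fixed lag to order $\sigma^{-2/3}$ steps. Improving this exponent costs a logarithmic lag in the worst case.

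The results are asymptotic and concern the local solution. They do not cover errors that depend on the weights or couple several states, nor times of order $1/\sigma$ and beyond. Determining the best constant in the lag bound is a natural next problem.

# Supplementary Material

Sections A and B prove Theorem 1, Section C proves Theorem 2, and Section D proves Corollary 3. Constants $c,C>0$ may change between lines and do not depend on $\sigma,k,L$, or $P$. The $\ell^1$ and $\ell^\infty$ norms use Euclidean norms on blocks.

## A. The Linearized System

### A.1. Increments

Define $u=D\xi$ by $u_0=\xi_0$ and $u_j=\xi_j-NN^\top\xi_{j-1}$ for navigation states, leaving landmarks unchanged. Then $\xi_j=u_j+NN^\top\sum_{l<j}u_l$, where the sum runs over navigation states. Hence any block row $M$ supported on stamps $j,\dots,j+n$ satisfies
$$M\xi=M'D\xi+(M\mathcal N)N^\top\xi_j,\tag{4}$$
where $M'$ is supported on the same stamps and $\|M'\|\le C\|M\|$. For the prior we instead write $M\xi=Mu_0$. Invariance gives $J=AD$, with $A$ bounded and banded.

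For use in Section C, we also allow *exceptional* steps. At such a step no landmark is added, and the camera weights need only be bounded and positive semidefinite. We allow at most two among any $3m_0+2$ consecutive steps. At every step,
$$cI\preceq A^\top WA\preceq CI.\tag{5}$$

To prove the lower bound, suppose $J_\alpha\xi=0$ for the factors arriving in the last $3m_0+n+2$ steps up to $t$, excluding exceptional camera factors. These steps contain $m_0$ consecutive ordinary ones, so by A2 one state equals some $Na$. The inertial factors make all states in the interval equal to $Na$. By A2, landmarks added at step $t$ then have zero error. Thus $u$ vanishes on the variables added at step $t$. For early $t$, the prior gives the same conclusion.

Only finitely many local configurations occur. The squared norm of these entries of $u$ is therefore at most $C$ times the local sum of $|J_\alpha\xi|^2$. Summing over $t$ proves (5).

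### A.2. Locality

Let $H=(A^\top WA)^{-1}$, so that $\Sigma=D^{-1}HD^{-\top}$. There is $\beta<1$ with two properties:

- $\|H[i,l]\|\le C\beta^{2|j(i)-j(l)|}$.
- If two problems agree, up to a time shift, within distance $r$ of variable $l$, their columns $H[\cdot,l]$ differ by at most $C\beta^{2r}$ in $\ell^1$.

Indeed, for a small fixed $b>0$,
$$H=b\sum_{q\ge0}(I-bA^\top WA)^q.$$
The terms decay geometrically in operator norm. Column $l$ of term $q$ is supported within distance $O(q)$ of $l$ and depends only on that neighborhood. Summing the tail gives both properties. The argument also applies to bounded complex weights for which the Hermitian part of $A^\top WA$ is at least $cI$.

Apply locality to $\Sigma_tJ_\alpha^\top=D^{-1}HA_\alpha^\top$ in (2). It gives $m_\alpha=O(\beta^L)$ and shows that $m_\alpha$ approaches a $P$-periodic sequence exponentially. Consequently $\mu$ exists, $|\mu|=O(\beta^L)$, and
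$$\sum_{j(\alpha)\le j}m_\alpha=j\mu+O(P).\tag{6}$$
Convergence is uniform for the complex weights just described. Thus $\mu$ is holomorphic there, with a bound independent of $L$ and $P$.

Similarly, $N^\top\Sigma_k[k,j]N=\sum_{l\le j}\sum_{i\le k}N^\top H[i,l]N$. The inner sum is $P$-periodic in $l$ up to $O(\beta^l+\beta^{k-l})$. Therefore
$$N^\top\Sigma_k[k,j]N=jQ+O(P).\tag{7}$$
By (5), $V_k$ lies between constant multiples of $I+kNN^\top$, so $cI\preceq Q\preceq CI$. Locality bounds $(I-NN^\top)V_k$. For fixed weights, block inversion now gives
$$N^\top V_k^{-1}N=(kQ+O(1))^{-1}.\tag{8}$$

### A.3. A Monocular Problem Satisfying the Assumptions

Put the camera at the body origin and take $\Delta t=1$, with distinct positions $p_j$ at consecutive frames. At every fourth frame, anchor sufficiently many generic landmarks and track them through five more frames. Consecutive groups share two frames, so vision determines the poses up to an infinitesimal similarity:
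$$\delta\theta_j=\theta,\qquad \delta p_j=q+\ell p_j.$$

On a stretch of constant attitude $R$, the inertial equations give $\delta b_g=0$ and, with $g$ denoting gravity,
$$\ell(p_{j+1}-2p_j+p_{j-1})=g\times\theta-R\,\delta b_a.$$
Choose a periodic motion containing two such stretches with equal attitudes and different second differences. This forces $\ell=0$. Include two more stretches whose attitudes differ from the first by rotations about different axes. This forces $\delta b_a=0$ and $g\times\theta=0$, and then $\delta v=0$. Hence A1–A3 hold.

## B. Drift of the Nonlinear Smoother

### B.1. Scales and Induction Hypothesis

It suffices to treat $\kappa<1-\gamma$. Put
$$\lambda=\sigma^{-\kappa/5},\quad s=\lambda\sigma,\quad\delta=ks,\quad\chi=\beta^{L-n},\quad\varepsilon=s\sqrt k+\lambda\chi\delta^2.$$
For the RI-FLS, set $\chi=0$ instead. Then $\lambda^4\delta\to0$ polynomially in $\sigma$, and $s\le\varepsilon=O(\delta)$. The notation $\tilde O$ hides fixed powers of $\log(1/\sigma)$.

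By (5) and a Gaussian union bound, with probability tending to one,
$$\|w\|_\infty,\quad\|D\zeta^t\|_\infty,\quad\|\zeta^t\|_\infty/\sqrt k\ \le\ \log(1/\sigma)\qquad(t\le k).$$
We work on this event.

At step $t$, use the following norm on vectors indexed by variables or factors:
$$\|u\|_t=\sum_i\beta^{-\min(t-j(i),\,L-n)}|u_i|.$$
Its coefficients increase into the past and are constant on the *old region*, consisting of stamps at most $t-L+n$. By locality, $H$ is bounded in this norm.

Extend the previous estimate $\xi^{t-1}$ to $\xi^\circ$ by giving the new variables zero increments. Define $\zeta^\circ$ likewise, and let
$$\mathcal U_t=\{\xi:\|D(\xi-\xi^\circ)\|_t\le s\}.$$
Within this ball, every variable moves by at most $s$, and those in the old region move by at most $\beta^{L-n}s$.

We prove by induction that $\mathcal U_t$ contains exactly one solution $\xi^t$, and that
$$\|D\xi^t\|_\infty\le s,\qquad\|\xi^t\|_\infty\le\varepsilon.\tag{9}$$

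### B.2. Residuals and Jacobians

Assume the induction hypothesis before step $t$, and let $\xi\in\mathcal U_t$.

A live factor has $\hat J_\alpha=J_\alpha+O(\varepsilon)$. Unless it is the prior, it also has $\hat J_\alpha\mathcal N=0$. After freezing, each block is multiplied by at most $n$ matrices $T$. These equal $I+O(\chi s)$, because the variables involved lie in the old region. Thus (4) gives
$$\hat A:=\hat JD^{-1}=A+E+FD^{-1}.\tag{10}$$
Here $E=O(\varepsilon)$ is banded. The matrix $F$ vanishes on live factors and on the prior. On the other rows,
$$F_\alpha\xi=(\hat J_\alpha\mathcal N)N^\top\xi_{j(\alpha)},\qquad\hat J_\alpha\mathcal N=O(\chi s).$$

Next, uniformly over rows,
$$\rho=J\xi-\sigma w+O(\varepsilon s),\qquad\text{and hence }\rho=O(s).\tag{11}$$
For a live invariant factor, $\xi$ is locally within $O(s)$ of $\mathcal Na$, where $a=N^\top\xi_{j(\alpha)}$. At $\mathcal Na$ the residual is exactly $-\sigma w_\alpha$, and nearby its derivative is $J_\alpha+O(\varepsilon)$. This proves (11) for that factor. For the prior, use $\xi_0=O(s)$.

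In each of the first $n$ steps after freezing, (1) adds an error $O(\varepsilon s)$. From then on, the row is affine with a constant Jacobian. Its entire further error is $E_\alpha D\Delta+F_\alpha\Delta$, where $\Delta$ is the total subsequent change of $\xi$. By (9) and the definition of $\mathcal U_t$, this is also $O(\varepsilon s)$.

Now let $\xi\in\mathcal U_t$ solve $\hat A^\top W\rho=0$. Equations (10) and (11) give, in $\ell^\infty$,
$$D\xi=\sigma D\zeta^t-HD^{-\top}F^\top W\rho+O(\varepsilon s)=\sigma D\zeta^t+O(\delta s),\tag{12}$$
$$\xi=\sigma\zeta^t-\Sigma_tF^\top W\rho+O(\delta\varepsilon).\tag{13}$$
The middle term of (13) is $O(\chi\delta^2)$. Hence $\|D\xi\|_\infty=o(s)$ and $\|\xi\|_\infty=o(\varepsilon)$, uniformly in $t$. This establishes (9) for any solution in the ball.

### B.3. Existence and Size of the Correction

Consider the map $u\mapsto u-H\hat A^\top W\rho$, with $\xi=D^{-1}u$. Its derivative is $\tilde O(\delta)$ in $\|\cdot\|_t$, by the following three estimates.

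1. The matrix $FD^{-1}$ has entries $O(s)$, and its nonzero rows and columns lie in the old region. Thus $\hat A-A$ and its transpose have norm $O(\delta)$.
2. The derivative $d\rho/d\xi$ differs from $\hat J$ by $O(\varepsilon)$, and only on $O(L)$ rows. Row $\alpha$ depends only on increments of stamp at most $j(\alpha)+n$. Therefore $(d\rho/d\xi-\hat J)D^{-1}$ has norm $O(L\varepsilon)$.
3. Differentiating $\hat A$ produces terms multiplied by $\rho=O(s)$. A live row of $\hat A$ stays supported on stamps $j(\alpha),\dots,j(\alpha)+n$ and depends on no later increment, so live rows contribute $O(Ls)$. Only $O(1)$ frozen rows vary. They involve only the old region and contribute $O(ks)$.

At $\xi^\circ$, the older factors have the residuals and Jacobians that solved the previous step. Only the new factors contribute to $\hat A^\top W\rho$. By (11), and (12) at step $t-1$, their residual is
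$$\sigma(J_{\rm new}\zeta^\circ-w_{\rm new})+O(\delta s).$$
For the batch smoother,
$$D(\zeta^t-\zeta^\circ)=-HA_{\rm new}^\top W_{\rm new}(J_{\rm new}\zeta^\circ-w_{\rm new}).\tag{14}$$
The map therefore moves the center by $\tilde O(\sigma+\delta s)=o(s)$. It is a contraction of the ball into itself, and its unique fixed point satisfies
$$\|D(\xi^t-\xi^\circ)-\sigma D(\zeta^t-\zeta^\circ)\|_t=\tilde O(\delta s).\tag{15}$$
This completes the induction, including the case $t=0$, which has no older factors.

For the exact FLS, the Hessian at this solution is $\hat J^\top W\hat J$ plus an $O(s)$ term on the live variables. The first matrix dominates $cD^\top D$, and hence $c/(kL)$ times the projection onto those variables. Since $L\delta\to0$, the solution is a strict local minimizer.

Finally, (10) gives $\|\hat A-A\|_2=O(\delta)$. Together with (5), this proves the covariance assertion.

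### B.4. Evaluation of the Drift

Let $e=J\zeta^k-w$. By (11) and (12), $\rho=\sigma e+O(\delta s)$ at step $k$.

Consider a factor other than the prior with $j(\alpha)+L+n\le k$. Expanding its product of matrices $T$ and using (15) in the old region gives
$$\hat J_\alpha\mathcal Na=\sigma\sum_i\sum_{\tau=j(\alpha)+L+1}^{i+L}J_{\alpha i}B_i(a)z_i^\tau+\tilde O(\chi\delta s).$$
Therefore $(\hat J_\alpha\mathcal N)^\top W_\alpha\rho_\alpha=\sigma^2q_\alpha+\tilde O(\chi\delta s^2)$, where
$$q_\alpha(a)=\sum_{i,\tau}e_\alpha^\top W_\alpha J_{\alpha i}B_i(a)z_i^\tau.$$

Once $\alpha$ has arrived, $\mathbb E[\zeta^\tau w_\alpha^\top]=\Sigma_\tau J_\alpha^\top$. Also, $\mathbb E[\zeta^\tau\zeta^{k\top}]$ consists of the corresponding rows of $\Sigma_k$. Hence
$$\mathbb E[z^\tau e_\alpha^\top]=(\Sigma_{\tau-1}-\Sigma_\tau)J_\alpha^\top,$$
and $\mathbb Eq_\alpha=m_\alpha$.

By locality and (14), $e_\alpha$ and $z_i^\tau$ are linear forms in $w$ whose coefficients decay exponentially away from $j(\alpha)$ and $\tau$, respectively. The Gaussian fourth moment formula shows that $\operatorname{Cov}(q_\alpha,q_{\alpha'})$ is bounded and decays exponentially beyond separation $O(L)$. With (6) and summation by parts,
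$$\sum_\alpha j(\alpha)q_\alpha=\tfrac12k^2\mu+\tilde O_{\mathbb P}(k^{3/2}).$$

The gauge part of the middle term in (13) is
$$-\sum_\alpha N^\top\Sigma_k[k,j(\alpha)]N\,(\hat J_\alpha\mathcal N)^\top W_\alpha\rho_\alpha,$$
summed over frozen invariant factors. The factors omitted above and the $O(P)$ term of (7) contribute $\tilde O(ks^2)$. Thus
$$N^\top\xi_k=\sigma N^\top\zeta_k^k-\tfrac12\sigma^2k^2Q\mu+\tilde O_{\mathbb P}\big(\delta\varepsilon+\chi\delta^3+ks^2+\sigma^2k^{3/2}\big).$$
After division by $\sigma\sqrt k$, the remainder is $o_{\mathbb P}(1)+\tilde O_{\mathbb P}(\chi\lambda^4\sigma^2k^{5/2})$.

By (12), the other components of $\xi_k-\sigma\zeta_k^k$ are $O(\delta s)=o(\sigma)$. Multiplying by $\sigma^{-1}V_k^{-1/2}$ proves (3), with $Z=V_k^{-1/2}\zeta_k^k$. For the RI-FLS, $B_i=0$ and $\chi=0$, which gives the last assertion. ∎

## C. No Error Formulation Removes the Force

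In this section, constants are independent of $\eta$ unless marked otherwise.

### C.1. A Commutator Identity

Write $\eta(\mathrm{Exp}(z)x_i^*,x_i^*)=z+\tfrac12Y(z,z)+O(|z|^3)$, with $Y$ symmetric and bilinear. For $T=\partial\eta$, the Baker–Campbell–Hausdorff formula gives
$$B_i(a)z=\tfrac12[Na,z]+Y(Na,z).$$
The part that depends on the error cancels under antisymmetrization:
$$B_i(a)Na'-B_i(a')Na=[Na,Na'].$$

Every horizontal unit translation $b$ is the bracket of unit yaw with another horizontal unit translation. For every $y\in\mathbb R^{15}$, there are therefore unit vectors $a,a'$ with
$$|y^\top B_i(a)Na'|\ge\tfrac12|y^\top Nb|.\tag{16}$$

We will also use an elementary fact. If $y\ne0$, then for any $d$ there is a symmetric $X$ with $Xy=d$ and $\|X\|=|d|/|y|$. A multiple of a reflection, or of the identity, does this.

### C.2. Moving Covariance Between Two Inertial Factors

Choose a late frame $i$ that is neither a keyframe nor the successor of one, such that $t=i+L$ is not the successor of a keyframe. By A3, either the second or the third frame after a keyframe qualifies.

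Give all camera factors arriving at steps $i$ and $t$ weight zero, except for one scalar row $h$ at step $t$, which gets weight one. Choose $h$ to depend on the position at time $t$. Repeat this pattern with a period $P\ge2L+3m_0+2$ divisible by $p$. Inequality (5) applies, and only two inertial factors now constrain $x_i$.

Write $K_m=W_m^{-1}$ for the inertial covariances, which we keep in a small fixed neighborhood of their nominal values. Let $\Sigma^-$ be the covariance at step $t$ without the last row $h$, and put
$$v=\Sigma^-h^\top,\qquad y=WJv.$$
On older variables, $z^t$ equals $v$ times a centered scalar Gaussian of variance $1/(1+hv)$. By (5), $hv\le C$.

For a small symmetric $X$, make the following change in every period:
$$K_i\mapsto K_i+X,\qquad K_{i+1}\mapsto K_{i+1}-\Phi_{i+1}X\Phi_{i+1}^\top.$$
We claim that the mean force changes by exactly
$$\Delta\mu(a)=\frac{y_i^\top B_i(a)Xy_i}{P(1+hv)},\tag{17}$$
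where $y_i$ and $hv$ take their limits over repetitions.

To prove this, eliminate $x_i$ and its repetitions. At step $i$ this leaves no factor. At later steps it leaves a factor with covariance
$$K=\Phi_{i+1}K_i\Phi_{i+1}^\top+K_{i+1},$$
which is unchanged. Thus the law of each correction on the remaining variables is unchanged.

For a correction $z$ at a step after $i+1$, put $\psi_m=K_m^{-1}J_mz$. The normal equation at $x_i$ gives
$$\psi_{i+1}=K^{-1}(z_{i+1}-\Phi_{i+1}\Phi_iz_{i-1}),\qquad\psi_i=\Phi_{i+1}^\top\psi_{i+1},\qquad z_i=\Phi_iz_{i-1}+K_i\psi_i.$$
As functions of the remaining variables, $\psi_i$ and $\psi_{i+1}$ are unchanged, while $z_i$ gains $X\psi_i$.

In (2), inertial factor $m$ contributes $\mathbb E[\psi_m^\top B_m(a)z_m]$, evaluated at step $m+L$. Among all factors, only the term of inertial factor $i$ changes. Its step is $t$, which proves (17).

### C.3. Carrying a Horizontal Signal Across the Lag

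We now choose $K_{i+1},\dots,K_{t-1}$ so that, for some horizontal unit translation $b$,
$$|y_i^\top Nb|\ge e^{-CL}.\tag{18}$$

First consider a single copy of the pattern, with nominal weights before it. Work in the problem defining $\Sigma^-$, with zero-weight rows removed. Put
$$S=W-WJ\Sigma^-J^\top W.$$
This matrix is bounded and positive semidefinite, and $J^\top S=0$. If $J^\top\tilde y=0$, then $SW^{-1}\tilde y=\tilde y$. Cauchy–Schwarz therefore gives, for nonzero $\tilde y$ and any vector $d$,
$$d^\top S_{mm}d\ge\frac{(d^\top\tilde y_m)^2}{\tilde y^\top W^{-1}\tilde y}.\tag{19}$$

Camera rows have no velocity entries. Whenever $J^\top\tilde y$ equals $0$ or $h^\top$, its velocity equation at $x_{m-1}$ reads
$$(\tilde y_{m-1})_{\rm vel}=(\Phi_m^\top\tilde y_m)_{\rm vel}.\tag{20}$$

**Adjacent factors are coupled.** Let $i<m<t$. By A3, frame $m$ observes an older landmark. The kernel of this observation's position Jacobian is the viewing ray. Hence one of its rows $g$ has a block $g_m$ on $x_m$ with $|g_mNb|\ge c$, for some horizontal unit $b$.

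The row $g-g_mJ_m$ annihilates $\mathcal N$ and involves only variables present at step $m-1$. By (4) and (5), it is a combination of the rows present then, with coefficients bounded in $\ell^2$. We obtain $\tilde y$ with
$$J^\top\tilde y=0,\qquad\|\tilde y\|_2\le C,\qquad\tilde y_m=g_m^\top.$$

By (20), the velocity part of $\tilde y_{m-1}$ is $\Delta t$ times the position part of $g_m^\top$. By (19), the velocity block of $S_{m-1,m-1}$ thus has norm at least $c$. Applying (20) to the columns of $S$, and (19) with $d=Nb$, gives
$$\|S_{m-1,m}\|\ge c,\qquad(Nb)^\top S_{mm}Nb\ge c.\tag{21}$$
These bounds hold throughout the allowed neighborhood of covariances.

**One covariance controls the next signal.** Replace $K_m$ by $K_m+X$, and let $v',y'$ be the new vectors. With $d=Xy'_m$, the normal equations give
$$v'=v+\Sigma^-J_m^\top W_md,\qquad y'=y-S_{\cdot m}d.\tag{22}$$
Conversely, every $d$ with $|d|\le c|y_m|$ arises from an allowed $X$. For small $c$, the vector $y_m-S_{mm}d$ has norm at least $|y_m|/2$, so a small symmetric $X$ maps it to $d$.

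**Backward induction.** We have $y_t=h_t^\top$, so (20) gives $|y_{t-1}|\ge c$. For $m=t-1,\dots,i+2$ in turn, take $d$ along a top right singular vector of $S_{m-1,m}$. By (21) and (22), one of its two signs gives
$$|y'_{m-1}|\ge c|y_m|.$$
For $m=i+1$, take $d$ along $\pm Nb$ instead. This gives $|y_{i+1}'^\top Nb|\ge c|y_{i+1}|$.

Each covariance has been changed only once. Since $y_i=\Phi_{i+1}^\top y_{i+1}$ and $\Phi_{i+1}N=N$, we obtain (18).

Finally, perform this construction with $i\ge P$ and repeat it with period $P$. By locality, the limiting $y_i$ differs from the constructed one by $O(\beta^P)$. A sufficiently large $P=P_L=O(L)$ preserves (18), with a larger $C$.

### C.4. Returning to the Nominal Weights

Apply (16) to $y_i$. In (17), choose $X$ of small fixed norm $c$ with $Xy_i=c|y_i|Na'$. By (18),
$$|\Delta\mu(a)|\ge\frac{c\,|y_i^\top Nb|^2}{P_L}\ge2e^{-CL}.$$
One of the two weight patterns, call it $W^\sharp$, therefore has $|\mu(a)|\ge e^{-CL}$.

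Let $f(\theta)$ be $\mu(a)$ for the weights $(1-\theta)W^\sharp+\theta W^0$. Inequality (5) holds uniformly for $\theta\in[0,1]$. By Section A.2, $f$ is holomorphic on a complex neighborhood $U$ of this segment that is independent of $L$ and $\eta$. There it satisfies $|f|\le M_\eta$, with $M_\eta$ independent of $L$.

We use the following form of the two-constants theorem (Ransford 1995, Section 4.3). For a bounded domain $U\ni0$ and a nondegenerate compact segment $I\subset U$, there is $\omega\in(0,1]$ such that every holomorphic $f$ with $|f|\le M$ on $U$ satisfies
$$|f(0)|\le M^{1-\omega}\max_I|f|^\omega.$$

Take $I=[1-c\vartheta,1]$, on which the weights are positive definite and within $\vartheta$ of $W^0$. Then $\max_I|f|\ge c_\eta e^{-CL/\omega}$, which proves part 1.

The function $\mu$ is real analytic on the connected cone of positive definite $P_L$-periodic weights. By part 1 it is not identically zero, so its zero set has measure zero. This proves part 2. ∎

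## D. Horizon and Lag

By Section A.2, the norm of the drift term in (3) lies between constant multiples of $\sigma k^{3/2}|\mu|$.

**(a)** Theorem 2 gives $\mu\ne0$ for almost all weights. By (8), the squared norm of the drift term is $\tfrac14\sigma^2k^3\mu^\top Q\mu\,(1+O(1/k))$. The last remainder in (3), divided by the norm of the drift, is $O_{\mathbb P}(\sigma^{1-\kappa}k)$. This tends to zero for $\kappa<1-\gamma$, and both limits follow.

**(b)** Take $\kappa=(1-\gamma)/2$ and choose $c_2$ so that
$$C_1c_2<\min\{3\gamma/2-1,\ (1-\gamma)/2\}.$$
For $L\le c_2\log(1/\sigma)$, the weights from Theorem 2 have $|\mu|\ge c_\eta\sigma^{C_1c_2}$. The drift term then diverges and dominates the remainders, so the NEES diverges.

Conversely, take $C_2=1/\log(1/\beta)$. For $L\ge C_2\log(1/\sigma)$ we have $\beta^L\le\sigma$, and every term in (3) except $Z$ tends to zero in probability.

**(c)** For the RI-FLS, the right side of (3) is $Z+o_{\mathbb P}(1)$. ∎
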